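# Linear Descriptions of the Clarke Jacobian of the Metric Projectors over the Epigraph of the Weighted ℓ₁ and ℓ∞ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Han, Wang and Chen expressed Clarke's generalized Jacobian of the projector over the epigraph of a weighted ℓ∞ norm through the generalized Jacobian of a second projector, which they left unevaluated. We replace this reduction by explicit systems of linear inequalities with auxiliary variables. Consider a point with $m\ge1$ degenerate coordinates. Outside the polar cone, $m(2m+3)$ inequalities describe exactly the image of any direction under the Jacobian. On the boundary of the polar cone, for $m\ge4$, some direction requires $1.5^{\lfloor\sqrt m\rfloor}$ inequalities. For the whole Jacobian and an accuracy $\varepsilon\in(0,1]$ in the spectral norm, we identify an explicit function $\kappa\le\min\{m,1/\varepsilon\}$ of the weights, the point and $\varepsilon$ that governs the size. An outer description with $(2m)^{O(1)}2^{O(\kappa)}$ inequalities always exists, and $2^{\Omega(\kappa)}$ inequalities are necessary once $\kappa$ exceeds an absolute constant. The results transfer to the weighted ℓ₁ norm by duality.

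**Key words:** *metric projector, Clarke's generalized Jacobian, weighted ℓ₁/ℓ∞ norm, extended formulation*

**Mathematics Subject Classification:** *49J52, 90C25, 90C05, 52B12*

## 1 Introduction

The optimality conditions of a conic program can be written as a nonsmooth equation involving the metric projector over the cone. A Newton step for this equation needs one element of the generalized Jacobian of the projector. Clarke's inverse function theorem, and the stability results based on it, impose a condition on every element. For that purpose one needs a usable description of the entire set.

Exact expressions for this set are due to Malick and Sendov [24] for the semidefinite cone and to Kong, Tunçel and Xiu [18] for symmetric cones. Among polyhedral cones, Ding, Sun and Toh [9] treated the directional derivative for the epigraphs of the ℓ₁ and ℓ∞ norms, and Wu, Ding, Sun and Toh [27] studied the vector $k$-norms. Hien [15] recently computed coderivatives for isotone projection cones. Algorithmic work on polyhedral projectors [8, 21, 22] commonly substitutes the Jacobian of Han and Sun [14] for that of Clarke, because the latter is difficult to calculate.

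This paper concerns the mutually dual cones

$$\mathcal K_1^w=\{(x,t):\|Wx\|_1\le t\},\qquad \mathcal K_\infty^w=\{(x,t):\|W^{-1}x\|_\infty\le t\}$$

in $\mathbb R^n\times\mathbb R$, where $W=\operatorname{Diag}(w)$ and $w>0$. The closest work is that of Liu, Han, Wang and Chen [23]. Their Theorem 4.3 lists the B-subdifferential of the projector, which has at least $2^m$ elements at a point with $m$ degenerate coordinates. Their Theorem 4.5 reduces the action of the Clarke Jacobian on a direction to that of $\partial\Pi_{\mathcal K}(0)$ for an auxiliary cone $\mathcal K$. This last set is not evaluated, and at the origin the reduction leads back to the original problem.

We improve that characterization in three ways.

Firstly, outside the polar cone we describe the action on a direction exactly by $m(2m+3)$ linear inequalities (Theorem 3.1).

Secondly, we show that on the boundary of the polar cone no exact description of size polynomial in $m$ exists for all directions, whatever the weights (Theorem 3.2).

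Thirdly, and mainly, we describe the whole Jacobian within any accuracy $\varepsilon\in(0,1]$ in the spectral norm, by a system whose size is optimal up to a polynomial (Theorem 4.1). The optimality holds separately for each weight vector, point and accuracy. For fixed $\varepsilon$ the size is polynomial in $m$, with a degree independent of $\varepsilon$. We are not aware of an earlier description of these Jacobians with such size guarantees.

Exponential lower bounds for linear descriptions are known for the correlation polytope [13, 16], and lower bounds for approximations of related sets appear in [6, 11, 19]. The content of our lower bound is that its exponent matches our construction for all weights. That construction is related to the use of conditioning in linear and semidefinite hierarchies [12, 26], where the degree of the polynomial grows with the accuracy. Other borrowed ideas are credited where they are used.

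Section 2 collects known facts and a normal form. Section 3 treats the action on a direction, Section 4 treats the whole Jacobian, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The space of symmetric matrices of order $N$ is $\mathbb S^N$, and $\mathbb B$ is its closed unit ball. The symbols $\circ$, $\mathbf 1$ and $e_i$ denote the Hadamard product, the vector of ones and the coordinate vectors. Coordinates in $\mathbb R^{m+1}$ are numbered $0,\dots,m$. We abbreviate $\Pi:=\Pi_{\mathcal K_\infty^w}$.

## 2 Preliminaries

The B-subdifferential $\partial_B\Pi(z)$ consists of the limits of derivatives of $\Pi$ at points tending to $z$. Its convex hull is the Clarke Jacobian $\partial\Pi(z)$. Moreau's decomposition gives

$$\partial\Pi_{\mathcal K_1^w}(-z)=I-\partial\Pi(z),$$

so it suffices to study $\Pi$.

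For $z=(x,t)$, let $\vartheta=\vartheta(z)$ be the unique real solution of

$$\vartheta-t=\sum_{i=1}^n w_i\max\{|x_i|-w_i\vartheta,0\}.\tag{2.1}$$

It depends continuously on $z$ and has the sign of $t+\|Wx\|_1$. Thus $\vartheta>0$ outside the polar cone $-\mathcal K_1^w$, and $\vartheta=0$ on its boundary. By [23, Proposition 3.2], $\Pi(z)=0$ if $\vartheta\le0$. If $\vartheta>0$, then $\Pi(z)=(\bar x,\vartheta)$, where $\bar x_i$ is the point of $[-w_i\vartheta,w_i\vartheta]$ nearest to $x_i$.

Let $\alpha,\beta,\gamma$ be the sets of indices for which $|x_i|-w_i\vartheta$ is positive, zero and negative, respectively. The indices in $\beta$ are called degenerate. If there are none, $\partial\Pi(z)$ is a point or a segment. **From now on we assume $m:=|\beta|\ge1$**, so that $\vartheta\ge0$, and we relabel the coordinates so that $\beta=\{1,\dots,m\}$.

Put

$$s^0=\Big(\sum_{i\in\alpha}\operatorname{sgn}(x_i)w_ie_i,\ 1\Big),\qquad u_i=\frac{w_i}{\|s^0\|}\quad(i\in\beta).$$

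For $i\in\beta$, let $\varsigma_i=\operatorname{sgn}(x_i)$ if $\vartheta>0$ and $\varsigma_i=1$ if $\vartheta=0$. Let $U$ be the matrix with the orthonormal columns $s^0/\|s^0\|$ and $(\varsigma_ie_i,0)$, $i\in\beta$. Let $D_\gamma$ be the orthogonal projector onto the coordinates in $\gamma$. For $\sigma\in\{0,\pm1\}^m$ define

$$s(\sigma)=(1,u\circ\sigma),\qquad \rho(\sigma)=\|s(\sigma)\|^2,\qquad M_\sigma=\operatorname{Diag}(0,\mathbf 1-\sigma\circ\sigma)+\frac{s(\sigma)s(\sigma)^T}{\rho(\sigma)}.$$

Each $M_\sigma$ is an orthogonal projector. Finally, set

$$\begin{aligned}
\Sigma&=\{0,1\}^m,&\mathcal M&=\{M_\sigma:\sigma\in\Sigma\}&&\text{if }\vartheta>0,\\
\Sigma&=\{0,\pm1\}^m,&\mathcal M&=\{M_\sigma:\sigma\in\Sigma\}\cup\{0\}&&\text{if }\vartheta=0,
\end{aligned}$$

and $\mathcal J=\operatorname{conv}\mathcal M$. The next proposition restates [23, Theorem 4.3]. We give the short argument to fix the sign conventions.

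**Proposition 2.1.** *We have $\partial_B\Pi(z)=D_\gamma+U\mathcal MU^T$, and hence $\partial\Pi(z)=D_\gamma+U\mathcal JU^T$.*

*Proof.* Near $z$, the indices in $\alpha$ and $\gamma$ keep their status and the nonzero coordinates of $x$ keep their signs. By (2.1) and the projection formula, $\Pi$ is then a continuous selection of the finitely many listed linear maps. Wherever such a selection is differentiable, its derivative is one of these maps.

Conversely, fix $\sigma\in\Sigma$. Choose $\tau>0$ and $x'$ arbitrarily close to $\vartheta$ and $x$ such that, for $i\in\beta$, we have $\varsigma_i\sigma_ix_i'>w_i\tau$ if $\sigma_i\ne0$ and $|x_i'|<w_i\tau$ if $\sigma_i=0$. Use (2.1) to choose $t'$ with $\vartheta(x',t')=\tau$. Then $\Pi=D_\gamma+UM_\sigma U^T$ near $(x',t')$. If $\vartheta=0$, then $\gamma=\emptyset$, and the zero matrix is obtained by decreasing $t$. □

The *extension complexity* $\operatorname{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. Equations are not counted. This number does not increase under affine maps or intersection with affine subspaces. We use the following results.

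**Proposition 2.2.**

(i) (Balas [4]) *For nonempty polytopes $P_1,\dots,P_r$, we have $\operatorname{xc}(\operatorname{conv}\bigcup_jP_j)\le\sum_j(\operatorname{xc}(P_j)+1)$.*

(ii) (Yannakakis [28]) *Let $\ell_a$ be finitely many affine functions that are nonnegative on a polytope $P$, and let $N_y$ be finitely many points of $P$. Then the matrix $(\ell_a(N_y))$ is a sum of at most $\operatorname{xc}(P)+1$ nonnegative matrices of rank one.*

(iii) (Kaibel and Weltge [16]) *The correlation polytope $\operatorname{conv}\{\xi\xi^T:\xi\in\{0,1\}^p\}$ has extension complexity at least $1.5^p$.*

Both of our constructions rest on the following family of elements of $\mathcal J$. It is analogous to the representation of weighted least squares solutions as averages of basic solutions [5].

**Lemma 2.3.** *Let $|\mu_i|\le\theta_i\le1$ for $i\in\beta$, with $\mu=\theta$ if $\vartheta>0$. Put $\bar s=(1,u\circ\mu)$ and $\bar\rho=1+\sum_iu_i^2\theta_i$. Then*

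$$M(\mu,\theta):=\operatorname{Diag}(0,\mathbf 1-\theta)+\frac1{\bar\rho}\Big(\bar s\bar s^T+\operatorname{Diag}\big(0,(u_i^2(\theta_i^2-\mu_i^2))_{i\in\beta}\big)\Big)\in\mathcal J.$$

*Proof.* Take a random $\sigma\in\Sigma$ with independent coordinates such that $\mathbb E\sigma_i=\mu_i$ and $\mathbb E\sigma_i^2=\theta_i$. Then $\mathbb E\rho(\sigma)=\bar\rho$. The off-diagonal entries and the $(0,0)$ entry of $\mathbb E[\rho(\sigma)M_\sigma]$ are those of $\bar s\bar s^T$. For $i\in\beta$, its $(i,i)$ entry is

$$(1-\theta_i)(\bar\rho-u_i^2\theta_i)+u_i^2\theta_i=(1-\theta_i)\bar\rho+u_i^2\theta_i^2.$$

Hence $M(\mu,\theta)=\mathbb E[\rho(\sigma)M_\sigma]/\bar\rho$, which is a convex combination of the $M_\sigma$. □

## 3 The Action of the Jacobian on a Direction

In this section we study the set

$$\partial\Pi(z)h=D_\gamma h+U\mathcal Jd,\qquad d=U^Th.$$

Every $d\in\mathbb R^{m+1}$ arises from some direction $h$.

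Arrange the numbers $d_0,d_1/u_1,\dots,d_m/u_m$ as $\tau_0\le\dots\le\tau_m$. For $1\le i,j\le m$, put $\nu_{ij}=1$ if $d_i/u_i\le\tau_{j-1}$ and $\nu_{ij}=-1$ otherwise.

**Theorem 3.1.** *Assume that $t>-\|Wx\|_1$. Then $\partial\Pi(z)h$ consists exactly of the vectors $D_\gamma h+U\sum_{j=1}^my^j$, where $y^j\in\mathbb R^{m+1}$ and $\lambda\in\mathbb R^m$ satisfy $\sum_j\lambda_j=1$ and, for all $1\le i,j\le m$,*

$$\begin{gathered}
\lambda_j\ge0,\qquad \lambda_j\tau_{j-1}\le y^j_0\le\lambda_j\tau_j,\qquad \langle(1,u),\,y^j-\lambda_jd\rangle=0,\\
\nu_{ij}\lambda_jd_i\le\nu_{ij}y_i^j\le\nu_{ij}u_iy_0^j.
\end{gathered}\tag{3.1}$$

*In particular, $\operatorname{xc}(\partial\Pi(z)h)\le m(2m+3)$.*

*Proof.* Let $\Omega$ be the set of $y\in\mathbb R^{m+1}$ such that $\tau_0\le y_0\le\tau_m$, $\langle(1,u),y-d\rangle=0$, and $y_i$ lies between $d_i$ and $u_iy_0$ for each $i\in\beta$. We show that $\mathcal Jd=\operatorname{conv}\Omega$.

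If $y=M_\sigma d$, then $y_0$ is a weighted mean of $\tau_0,\dots,\tau_m$, and $y_i\in\{d_i,u_iy_0\}$. The equation in the definition of $\Omega$ holds because $M_\sigma$ is symmetric and fixes $(1,u)$. Thus $y\in\Omega$.

Conversely, let $y\in\Omega$, and write $y_i=(1-\theta_i)d_i+\theta_iu_iy_0$ with $\theta_i\in[0,1]$. The equation becomes

$$\Big(1+\sum_iu_i^2\theta_i\Big)y_0=d_0+\sum_iu_i\theta_id_i.$$

Hence $y=M(\theta,\theta)d$, which lies in $\mathcal Jd$ by Lemma 2.3.

Finally, the constraints (3.1) with index $j$ force $y^j=0$ if $\lambda_j=0$. If $\lambda_j>0$, they say precisely that $y^j/\lambda_j$ lies in the convex set $\{y\in\Omega:\tau_{j-1}\le y_0\le\tau_j\}$. These sets cover $\Omega$, so the sums $\sum_jy^j$ form $\operatorname{conv}\Omega$. □

The assumption of Theorem 3.1 cannot be removed for any choice of weights.

**Theorem 3.2.** *If $t=-\|Wx\|_1$ and $m\ge4$, then there is a direction $h$ with*

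$$\operatorname{xc}(\partial\Pi(z)h)\ge1.5^{\lfloor\sqrt m\rfloor}.$$

*Moreover, for $w=\mathbf 1$, deciding whether $y\in\partial\Pi(0)h$ for given $n$ and rational $h,y$ is NP-complete.*

*Proof.* Let $c_0$ be an integer and $c\in\mathbb Z^m$ a vector without zero entries. Put $\varrho=1+\|u\|^2$ and

$$d_0=\varrho+\varrho^2c_0,\qquad d_i=\varrho^2c_i/u_i,\qquad \ell(y)=2\varrho y_0-\langle d,y\rangle.$$

Since $u_i<\varrho$, we have $|d_i|>\varrho$ for $i\in\beta$. For $y=M_\sigma d$ we have $\langle d,y\rangle=\|y\|^2$. If some $\sigma_i=0$, then $y_i=d_i$, and so $\ell(y)\le\varrho^2-d_i^2<0$. Otherwise

$$y=y_0s(\sigma),\qquad y_0=1+\varrho(c_0+\langle c,\sigma\rangle),\qquad \ell(y)=\varrho-\varrho(y_0-1)^2.$$

As $\ell(0)=0$, it follows that $\ell\le\varrho$ on $\mathcal Jd$ and

$$\mathcal Jd\cap\{\ell=\varrho\}=\operatorname{conv}\{s(\sigma):\sigma\in\{\pm1\}^m,\ c_0+\langle c,\sigma\rangle=0\}.\tag{3.2}$$

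We now use the standard aggregation of binary equations into one. Let $p=\lfloor\sqrt m\rfloor$. Name $p^2$ of the coordinates of $(\mathbf 1+\sigma)/2$ as $\xi_i$ $(i\le p)$ and $\xi_{ij},\xi'_{ij}$ $(i<j\le p)$. Require the other coordinates to vanish, and impose

$$\xi_i+\xi_j-2\xi_{ij}-\xi'_{ij}=0\qquad(i<j).$$

Each $(\xi_1,\dots,\xi_p)\in\{0,1\}^p$ extends to exactly one binary solution, and this solution has $\xi_{ij}=\xi_i\xi_j$. All left-hand sides are integers of modulus at most $3$. The system is therefore equivalent to the sum of its equations weighted by distinct powers of $4$. Twice that sum has the form $c_0+\langle c,\sigma\rangle=0$ with all $c_i\ne0$ for $i\in\beta$. For this choice, (3.2) maps affinely onto the correlation polytope, and Proposition 2.2(iii) gives the bound.

Now let $w=\mathbf 1$, $z=0$ and $c_0=0$. Then $U$ is a permutation matrix and $\ell(e_0)=\varrho$. By (3.2) and the symmetry $\sigma\mapsto-\sigma$, we have $e_0\in\mathcal Jd$ exactly when $\langle c,\sigma\rangle=0$ for some $\sigma\in\{\pm1\}^m$. This is the NP-complete partition problem [17]. Membership in NP follows from Carathéodory's theorem: guess at most $n+2$ elements of $\mathcal M$ and solve a linear program. □

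## 4 Linear Descriptions of the Whole Jacobian

A convex set of matrices is in general not determined by its action on single vectors, so we now turn to $\partial\Pi(z)$ itself. For $T\subseteq\beta$, put $\rho(T)=1+\sum_{i\in T}u_i^2$. For $\varepsilon>0$, define

$$\kappa(\varepsilon):=\max_{T\subseteq\beta}\sum_{i\in T}\min\Big\{1,\frac{w_i^2}{\varepsilon\big(1+\sum_{j\in\alpha\cup T}w_j^2\big)}\Big\}=\max_{T\subseteq\beta}\sum_{i\in T}\min\Big\{1,\frac{u_i^2}{\varepsilon\rho(T)}\Big\}.$$

Directly from the definition,

$$0<\kappa(\varepsilon)\le\min\{m,1/\varepsilon\},\qquad \kappa(\varepsilon/L)\le L\kappa(\varepsilon)\quad(L\ge1).\tag{4.1}$$

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds for all $n$, all $w>0$, all $z$ with $m\ge1$, and all $\varepsilon\in(0,1]$.*

(i) *There is a polytope $P\subset\mathbb S^{n+1}$, constructed in Subsection 4.1, with*

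$$\partial\Pi(z)\subseteq P\subseteq\partial\Pi(z)+\varepsilon\mathbb B,\qquad \operatorname{xc}(P)\le(2m)^C\,2^{C\kappa(\varepsilon)}.$$

(ii) *If $\kappa(\varepsilon)\ge C$, then every polytope $P\subset\mathbb S^{n+1}$ within Hausdorff distance $\varepsilon$ of $\partial\Pi(z)$ in the spectral norm satisfies*

$$\operatorname{xc}(P)\ge2^{\kappa(\varepsilon)/C}.$$

The map $M\mapsto D_\gamma+UMU^T$ is an isometry, and its left inverse $V\mapsto U^TVU$ is nonexpansive. It therefore suffices to prove both parts with $\mathcal J\subset\mathbb S^{m+1}$ in place of $\partial\Pi(z)$.

### 4.1 The construction

We first show that a moderate number of linear constraints can force a matrix to be nearly a sum of rank-one matrices. This is a linear programming counterpart of the pinning lemma [26]. As in El Alaoui and Montanari [10], we bound a conditional covariance by the error of an unbiased estimator. Our estimator combines the sketch of Alon, Matias and Szegedy [2] with randomized rounding, in the spirit of [1]. Step 2 below plays the role of the polyhedral approximation of the semidefinite cone in [3].

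**Lemma 4.2.** *Let $\mathcal Q\subset\mathbb S^N$, with indices starting at $0$, be a polyhedral cone defined by $q\ge1$ inequalities and any number of equations. Suppose that all $X\in\mathcal Q$ satisfy*

$$X_{ii}\ge0,\qquad X_{ij}^2\le X_{ii}X_{jj},\qquad \operatorname{tr}X\le2X_{00}.\tag{4.2}$$

*Put $X^\flat=Xe_0e_0^TX/X_{00}$ for nonzero $X\in\mathcal Q$, and $0^\flat=0$. For every integer $k\ge1$ there is a polyhedral cone $\mathcal Q_k\subseteq\mathcal Q$, with $\operatorname{xc}(\mathcal Q_k)\le q(2N)^{O(1)}2^{O(k)}$, such that:*

(a) *$\mathcal Q_k$ contains every $vv^T\in\mathcal Q$ with $v_0=1$;*

(b) *every $X\in\mathcal Q_k$ is a finite sum of matrices $X^\nu\in\mathcal Q$ with $\|X-\sum_\nu(X^\nu)^\flat\|\le12X_{00}/k$.*

*Proof.* **Step 1: sketching and rounding.** There is a list $\mathcal S$ of at most $(2kN)^4$ matrices of size $k\times N$ such that the entries of a uniformly chosen $S\in\mathcal S$ are four-wise independent and uniform on $\{\pm k^{-1/2}\}$. To obtain it, take a field of characteristic two with between $kN$ and $2kN$ elements. Evaluate a random polynomial of degree at most three at $kN$ distinct points, and keep one bit of each value.

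The matrix $G=S^TS$ has unit diagonal. Its entries above the diagonal are uncorrelated, with mean $0$ and variance $1/k$. For $X\in\mathcal Q$ and a unit vector $a$, (4.2) gives $\sum_{i,j}|a_ia_jX_{ij}|\le\operatorname{tr}X$. Therefore

$$\mathbb E\,a^T(G-I)X(G-I)a=\frac1k\sum_{i\ne j}(a_i^2X_{jj}+a_ia_jX_{ij})\le\frac2k\operatorname{tr}X,\tag{4.3}$$

$$\mathbb E\big[\|Sa\|^2\operatorname{tr}(SXS^T)\big]=\operatorname{tr}X+\frac2k\sum_{i\ne j}a_ia_jX_{ij}\le3\operatorname{tr}X.\tag{4.4}$$

Let

$$\mathcal G=\{\sqrt{l/k}\;\xi:\ l=1,\dots,2N,\ \xi\in\mathbb Z^k,\ \|\xi\|_1\le2k\}.$$

Then $|\mathcal G|\le2N\cdot2^k\binom{3k}{k}\le2N\cdot16^k$. Given $y\in\mathbb R^k$ with $\|y\|^2\le2N$, put $l=\max\{1,\lceil\|y\|^2\rceil\}$. The vector $\sqrt{k/l}\,y$ has ℓ₁ norm at most $k$. Round its coordinates independently and without bias to adjacent integers, and multiply the result by $\sqrt{l/k}$. This gives a random $g\in\mathcal G$ with mean $y$, whose covariance matrix is diagonal with entries at most $(1+\|y\|^2)/(4k)$. The procedure applies to $y=Sv$ whenever $\|v\|^2\le2$, since $\|S\|^2\le N$.

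**Step 2: a bound from below.** Define

$$\mathcal Q'=\{X\in\mathcal Q:\ g^TSXS^Tg\ge0\ \text{ for all }S\in\mathcal S,\ g\in\mathcal G\}.$$

Let $0\ne X\in\mathcal Q'$. Since $\mathcal G$ contains nonzero multiples of all coordinate vectors, $SXS^T$ has a nonnegative diagonal. Rounding $Sa$ for a unit vector $a$ gives

$$0\le a^TGXGa+\frac{1+\|Sa\|^2}{4k}\operatorname{tr}(SXS^T).$$

Averaging over $S$ and using (4.3) and (4.4), we get $a^TXa\ge-3\operatorname{tr}X/k\ge-6X_{00}/k$.

The vector $\bar v=Xe_0/X_{00}$ satisfies $\bar v_0=1$ and $\|\bar v\|^2\le2$ by (4.2). For all vectors $a$ and scalars $c$,

$$(a-ce_0)^TX(a-ce_0)=a^T(X-X^\flat)a+X_{00}(\langle a,\bar v\rangle-c)^2.\tag{4.5}$$

Take a unit vector $a\perp e_0$ and $c=\langle a,\bar v\rangle$, so that $\|a-ce_0\|^2\le2$. Since $(X-X^\flat)e_0=0$, we conclude that

$$X-X^\flat\succeq-\frac{12X_{00}}kI\qquad(X\in\mathcal Q').\tag{4.6}$$

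**Step 3: the cone $\mathcal Q_k$.** Put $L_{S,g}=ge_0^T-S$. Let $\mathcal Q_k$ consist of the matrices $X$ for which there are $X^{S,g}\in\mathcal Q'$ such that, for every $S\in\mathcal S$,

$$\begin{gathered}
\sum_{g}X^{S,g}=X,\qquad \sum_gL_{S,g}X^{S,g}=0,\\
\sum_gL_{S,g}X^{S,g}L_{S,g}^T\ \text{ is diagonal with entries at most }\ \frac{X_{00}+\operatorname{tr}(SXS^T)}{4k}.
\end{gathered}\tag{4.7}$$

This linear system has at most $|\mathcal S||\mathcal G|(q+|\mathcal S||\mathcal G|)+k|\mathcal S|$ inequalities, as required. For (a), let $X^{S,g}$ be $vv^T$ times the probability that $Sv$ is rounded to $g$. Since $L_{S,g}v=g-Sv$, Step 1 gives (4.7).

For (b), let $a$ be a unit vector, and apply (4.5) to each nonzero $X^{S,g}$ with $c=\langle Sa,g\rangle$. Here $a-ce_0=(I-G)a-L_{S,g}^TSa$. The cross terms cancel in the sum over $g$ by (4.7), so

$$\sum_ga^T\big(X^{S,g}-(X^{S,g})^\flat\big)a\le a^T(G-I)X(G-I)a+\|Sa\|^2\,\frac{X_{00}+\operatorname{tr}(SXS^T)}{4k}.$$

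By (4.2)–(4.4), the average of the right-hand side over $S$ is at most $6X_{00}/k$. Together with (4.6), this proves (b) for the matrices $X^{S,g}/|\mathcal S|$. □

The next lemma divides the sign vectors into few classes to which Lemma 4.2 applies. This is where the weights enter.

**Lemma 4.3.** *Let $0<\delta\le1$, $\kappa=\kappa(\delta)$ and $k=\lceil8\kappa\rceil$.*

(i) *The values $\rho(\sigma)$, $\sigma\in\Sigma$, are covered by at most $1+m^32^\kappa$ intervals $[R,(1+\delta)R]$ with $R\ge1$.*

(ii) *For every $R\ge1$ there is $H\subseteq\beta$ such that the vectors $\sigma\in\Sigma$ with $R\le\rho(\sigma)\le2R$ have at most $e^{6k}$ different restrictions to $H$, and each of them satisfies $\sum_{i\notin H}u_i^2\sigma_i^2\le k\delta R$.*

*Proof.* (i) Order the indices so that $u_1\ge\dots\ge u_m$, and put $R_j=\rho(\{j,\dots,m\})$. If $j$ is the first index in the support of $\sigma$, then $\rho(\sigma)\ge\max\{1,R_j/m\}$. By the definition of $\kappa$, at most $\kappa$ indices $i\ge j$ have $u_i^2\ge\delta R_j$. Once we fix which of them lie in the support, the possible values of $\rho(\sigma)$ span an interval of length at most $m\delta R_j$. Cut it into $m^2$ equal parts. A part with left endpoint $R$ has length at most $\delta R_j/m\le\delta R$. One more interval covers $\sigma=0$.

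(ii) If $k\delta\ge2$, take $H=\emptyset$. Otherwise take $H=\{i:u_i^2>\delta R\}$. For $i\notin H$ we have $u_i^2\le\delta\rho(\sigma)$. The definition of $\kappa$, applied to the support of $\sigma$, then gives

$$\sum_{i\notin H}u_i^2\sigma_i^2\le\kappa\delta\rho(\sigma)\le k\delta R.$$

Split $H$ into the sets

$$H_0=\{i\in H:ku_i^2\le R\},\qquad H_l=\{i\in H:2^{l-1}R<ku_i^2\le2^lR\}\quad(l\ge1).$$

Suppose that some $H_l$ contains a set $T$ of $k$ indices, and let $i\in T$. If $l=0$, then $\delta\rho(T)\le2\delta R\le2u_i^2$. If $l\ge1$, then $\delta\rho(T)\le\delta R+2k\delta u_i^2\le5u_i^2$. In either case $\kappa\ge k/5$, a contradiction. Hence $|H_l|<k$ for all $l$.

Every restriction $\pi$ in question satisfies $\exp(2k-k\sum_{i\in H}u_i^2\pi_i^2/R)\ge1$. Summing this expression over all $\pi\in\{0,\pm1\}^H$ bounds their number by

$$e^{2k}\prod_{i\in H}\big(1+2e^{-ku_i^2/R}\big)\le\exp\Big(2k+2k\Big(1+\sum_{l\ge1}e^{-2^{l-1}}\Big)\Big)\le e^{6k}.\qquad\square$$

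*Proof of Theorem 4.1(i).* Apply Lemma 4.3 with $\delta=\varepsilon/25$. It covers $\Sigma$ by at most $(1+m^32^{\kappa(\delta)})e^{6k}$ nonempty classes

$$\Sigma_{R,\pi}=\{\sigma\in\Sigma:\ R\le\rho(\sigma)\le(1+\delta)R,\ \sigma_H=\pi\},$$

where $H$ depends on $R$. Fix one class. Put $\Lambda=\beta\setminus H$, $r=\sqrt{k\delta R}$, $b_0=1$ and $b_i=u_i/r$ for $i\in\Lambda$. Define $B:\mathbb R^{\{0\}\cup\Lambda}\to\mathbb R^{m+1}$ by

$$Be_0=e_0+\sum_{i\in H}u_i\pi_ie_i,\qquad Be_i=re_i\quad(i\in\Lambda).$$

For $\sigma\in\Sigma_{R,\pi}$, the vector $v=(1,b_\Lambda\circ\sigma_\Lambda)$ satisfies $Bv=s(\sigma)$ and $\|v\|^2\le2$. Hence $vv^T$ lies in the cone $\mathcal Q$ defined by

$$\begin{gathered}
b_i|X_{ij}|\le b_jX_{ii},\qquad X_{ii}\le b_i^2X_{00}\qquad(i,j\in\{0\}\cup\Lambda),\\
\operatorname{tr}X\le2X_{00},\qquad RX_{00}\le\operatorname{tr}(BXB^T)\le(1+\delta)RX_{00},
\end{gathered}$$

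together with the equations $X_{ii}=b_iX_{0i}$ if $\vartheta>0$. These $O(m^2)$ constraints imply (4.2). With $\mathcal Q_k$ from Lemma 4.2, let $P_{R,\pi}$ be the set of matrices $Y+\operatorname{Diag}(0,\mathbf 1-\zeta)$ such that

$$Y=BXB^T,\quad X\in\mathcal Q_k,\quad \operatorname{tr}Y=1,\quad RY_{ii}\le u_i^2\zeta_i\le(1+\delta)RY_{ii}\quad(i\in\beta).\tag{4.8}$$

The choice $X=vv^T/\rho(\sigma)$, $\zeta=\sigma\circ\sigma$ shows that $M_\sigma\in P_{R,\pi}$ for all $\sigma\in\Sigma_{R,\pi}$.

Now take any solution of (4.8). Write $X=\sum_\nu X^\nu$ as in Lemma 4.2(b), omitting zero terms, and put

$$Y^\nu=BX^\nu B^T,\qquad E=B\Big(X-\sum_\nu(X^\nu)^\flat\Big)B^T.$$

The matrix in parentheses annihilates $e_0$, and $RX_{00}\le1$. Thus $\|E\|\le12r^2X_{00}/k\le12\delta$.

By the definitions of $B$ and $\mathcal Q$, the numbers

$$\mu_i^\nu=\frac{Y^\nu_{0i}}{u_iY^\nu_{00}},\qquad \theta_i^\nu=\frac{Y^\nu_{ii}}{u_i^2Y^\nu_{00}}$$

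satisfy the hypotheses of Lemma 2.3. The corresponding $\bar\rho^\nu$ and $\bar s^\nu$ obey

$$\bar\rho^\nu=\frac{\operatorname{tr}Y^\nu}{Y^\nu_{00}}\in[R,(1+\delta)R],\qquad Y^\nu_{00}\,\bar s^\nu(\bar s^\nu)^T=B(X^\nu)^\flat B^T.$$

Since $\sum_\nu\operatorname{tr}Y^\nu=1$, the set $\mathcal J$ contains

$$\bar M=\sum_\nu(\operatorname{tr}Y^\nu)M(\mu^\nu,\theta^\nu)=Y-E+\operatorname{Diag}(0,\mathbf 1-\bar\zeta+c),$$

where

$$\bar\zeta_i=\sum_\nu\frac{\bar\rho^\nu Y^\nu_{ii}}{u_i^2},\qquad c_i=\sum_\nu Y^\nu_{00}u_i^2\big((\theta_i^\nu)^2-(\mu_i^\nu)^2\big).$$

As $(\mu_i^\nu)^2\le(\theta_i^\nu)^2\le\theta_i^\nu$, we have $0\le c_i\le E_{ii}\le12\delta$. Both $\zeta_i$ and $\bar\zeta_i$ satisfy the last constraint in (4.8), so

$$|\zeta_i-\bar\zeta_i|\le\delta RY_{ii}/u_i^2\le\delta RY_{00}\le\delta.$$

Therefore $\|Y+\operatorname{Diag}(0,\mathbf 1-\zeta)-\bar M\|\le25\delta=\varepsilon$. Hence $P_{R,\pi}$ is a polytope contained in $\mathcal J+\varepsilon\mathbb B$.

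Let $P$ be the convex hull of all the $P_{R,\pi}$, together with $0$ if $\vartheta=0$. Then $\mathcal J\subseteq P\subseteq\mathcal J+\varepsilon\mathbb B$. By (4.1), $\kappa(\delta)\le25\kappa(\varepsilon)$ and $k\le200\kappa(\varepsilon)+1$. The size bound follows from Lemma 4.2 and Proposition 2.2(i). □

### 4.2 The lower bound

For $|\eta|<1$, let $\mathbb E_\eta$ denote expectation over $(a,y)\in\{\pm1\}^p\times\{\pm1\}^p$ with probabilities $4^{-p}\prod_i(1+\eta a_iy_i)$. The idea of comparing the correlations $\eta$, $-\eta$ and $0$ is due to Chakrabarti and Regev [7]. We need a multiplicative comparison, related to reverse hypercontractivity [25]. We prove it by a discrete version of the entropy coupling method, for which see [20].

**Lemma 4.4.** *Let $f,g:\{\pm1\}^p\to[0,1]$ and $Z_\eta=\mathbb E_\eta[f(a)g(y)]$. If $|\eta|\le1/4$, then*

$$\sqrt{Z_\eta Z_{-\eta}}\ge Z_0^{1+5\eta^2}.$$

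*Proof.* Assume $Z_0>0$. Let $\nu_f,\nu_g$ be the probability distributions proportional to $f,g$. Let $\phi_i$ be the conditional mean of $a_i$ given $a_1,\dots,a_{i-1}$ under $\nu_f$, taken to be zero on null events. Define $\psi_i$ likewise from $\nu_g$. Put

$$\Gamma=\sum_i\mathbb E_{\nu_f}\phi_i\;\mathbb E_{\nu_g}\psi_i,\qquad \Delta=\sum_i\big(\mathbb E_{\nu_f}\phi_i^2+\mathbb E_{\nu_g}\psi_i^2\big).$$

Since $f,g\le1$, the relative entropies of $\nu_f$ and $\nu_g$ with respect to the uniform distribution have sum at most $\ln(1/Z_0)$. The chain rule and Pinsker's inequality give $\Delta\le2\ln(1/Z_0)$.

Generate the pairs $(a_i,y_i)$ successively, with conditional probabilities

$$\tfrac14(1+\phi_ia_i)(1+\psi_iy_i)\big[1+\eta(a_i-\phi_i)(y_i-\psi_i)\big].$$

These are nonnegative and sum to one. Write $\mathbb E$ for expectation under the resulting law. Given the past, $a_i$ and $y_i$ have means $\phi_i$ and $\psi_i$ and covariance $\eta(1-\phi_i^2)(1-\psi_i^2)$. In particular, $a$ and $y$ have the laws $\nu_f$ and $\nu_g$.

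Fix $i$ and expand into martingale differences:

$$\phi_i-\mathbb E\phi_i=\sum_jA_j(a_j-\phi_j),\qquad \psi_i-\mathbb E\psi_i=\sum_jB_j(y_j-\psi_j).$$

Here $A_j$ and $B_j$ depend only on the coordinates before $j$. Terms with different indices are orthogonal, so

$$|\operatorname{Cov}(\phi_i,\psi_i)|=\Big|\eta\sum_j\mathbb E\big[A_jB_j(1-\phi_j^2)(1-\psi_j^2)\big]\Big|\le\frac{|\eta|}2\,\mathbb E(\phi_i^2+\psi_i^2).\tag{4.9}$$

A change of measure gives

$$\frac{Z_\eta}{Z_0}\ge\mathbb E\prod_i\frac{1+\eta a_iy_i}{1+\eta(a_i-\phi_i)(y_i-\psi_i)}.$$

Apply Jensen's inequality, the bound $\ln s\ge1-1/s$, and the identity $(1+\eta a_iy_i)^{-1}=(1-\eta a_iy_i)/(1-\eta^2)$. We obtain

$$\begin{aligned}
\ln\frac{Z_\eta}{Z_0}&\ge\frac{\eta}{1-\eta^2}\sum_i\mathbb E\big[(a_i\psi_i+y_i\phi_i-\phi_i\psi_i)(1-\eta a_iy_i)\big]\\
&=\frac1{1-\eta^2}\sum_i\mathbb E\big[\eta\phi_i\psi_i-\eta^2(\phi_i^2+\psi_i^2-\phi_i\psi_ia_iy_i)\big]\ \ge\ \frac{\eta\Gamma-2\eta^2\Delta}{1-\eta^2},
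\end{aligned}$$

where the last step uses (4.9). The numbers $\Gamma$ and $\Delta$ do not depend on $\eta$. Adding the inequalities for $\eta$ and $-\eta$ yields

$$\ln\frac{Z_\eta Z_{-\eta}}{Z_0^2}\ge\frac{8\eta^2}{1-\eta^2}\ln Z_0\ge10\eta^2\ln Z_0.\qquad\square$$

We shall extract from any approximation of $\mathcal J$ a matrix of squared inner products. It is a shifted and perturbed version of the matrix studied by Fawzi [11].

*Proof of Theorem 4.1(ii).* Let $P$ be within Hausdorff distance $\varepsilon$ of $\mathcal J$.

**Step 1: grouping the weights.** Let $T$ attain the maximum in $\kappa(1000\varepsilon)$, and put $R=\rho(T)$. Each term of the corresponding sum is at most $1$. Collect the terms greedily into groups with sums in $[1,2)$, leaving a remainder smaller than $1$. By (4.1), this gives disjoint sets $T_{-1},T_0,\dots,T_p\subseteq T$ with

$$p\ge\frac{\kappa(\varepsilon)}{2000}-3,\qquad \omega_j:=\sum_{i\in T_j}u_i^2\ge1000\,\varepsilon R.$$

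Taking $C$ large, we may assume $p\ge16000$. Number the groups so that $\omega_{-1}\le\omega_0\le\dots\le\omega_p$, and put

$$h_j=\frac{\sqrt{\omega_0}}{\omega_j}\sum_{i\in T_j}u_ie_i,\qquad \chi_j=\chi_j(\sigma)=\frac1{\omega_j}\sum_{i\in T_j}u_i^2\sigma_i.$$

The vectors $h_j$ have disjoint supports, $\|h_j\|^2=\omega_0/\omega_j$, and

$$h_j^TM_\sigma h_l=\frac{\omega_0}{\rho(\sigma)}\chi_j\chi_l\qquad(j\ne l).$$

Set $\eta=\sqrt{1000/p}\le1/4$ and $b=\eta p$, so that $b^2=1000p$.

**Step 2: valid inequalities.** We construct a linear map $\Phi:\mathbb S^{m+1}\to\mathbb S^{p+1}$ such that

$$\Phi(M)\succeq0\ \text{ for }M\in\mathcal J,\qquad \|\Phi(M)\|\le\frac{5\omega_0}{\omega_{-1}}\|M\|\ \text{ for all }M.\tag{4.10}$$

For $a,y\in\{\pm1\}^p$, we also construct vectors $c_a$, and vectors $\sigma^y\in\Sigma$ supported in $T$, such that

$$0\le\frac{\rho(\sigma^y)}{\omega_0}\,c_a^T\Phi(M_{\sigma^y})c_a-(\langle a,y\rangle-b)^2\le4p.\tag{4.11}$$

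*Case 1: $\vartheta=0$.* Let $\Phi(M)=(h_j^TMh_l)_{0\le j,l\le p}$. This map is nonexpansive and preserves positive semidefiniteness, so (4.10) holds. Let $\sigma^y$ equal $1$ on $T_0$, $y_j$ on $T_j$ for $j\ge1$, and $0$ elsewhere. Then

$$\Phi(M_{\sigma^y})=\frac{\omega_0}{\rho(\sigma^y)}(1,y)(1,y)^T,$$

and (4.11) holds with $c_a=(-b,a)$.

*Case 2: $\vartheta>0$.* Keep the off-diagonal entries of Case 1, and let every diagonal entry of $\Phi(M)$ be

$$\varphi(M)=h_{-1}^TMh_0+(h_{-1}-h_0)^TM(h_{-1}-h_0).$$

The off-diagonal part has norm at most $2\|M\|$, and $|\varphi(M)|\le3(\omega_0/\omega_{-1})\|M\|$. This gives the norm bound in (4.10).

For $\sigma\in\{0,1\}^m$ and $\rho=\rho(\sigma)$, all $\chi_j$ lie in $[0,1]$, and

$$\begin{aligned}
\varphi(M_\sigma)&=\frac{\omega_0}{\rho}\chi_{-1}\chi_0+\frac{\omega_0}{\omega_{-1}}(1-\chi_{-1})+(1-\chi_0)+\frac{\omega_0}\rho(\chi_{-1}-\chi_0)^2\\
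&\ge\frac{\omega_0}\rho\chi_{-1}\chi_0+1-\chi_{-1}\chi_0\ \ge\ \min\Big\{1,\frac{\omega_0}\rho\Big\}\ \ge\ \frac{\omega_0}\rho\chi_j^2\qquad(j\ge0).
\end{aligned}$$

The last inequality uses $\chi_j\le1$ and $\omega_0\chi_j^2\le\omega_j\chi_j\le\rho$. With $\chi=(\chi_0,\dots,\chi_p)$, it follows that $\Phi(M_\sigma)\succeq(\omega_0/\rho)\chi\chi^T\succeq0$. This proves (4.10).

Let $\sigma^y$ equal $1$ on $T_{-1}\cup T_0$, $(1+y_j)/2$ on $T_j$ for $j\ge1$, and $0$ elsewhere. Then

$$\Phi(M_{\sigma^y})=\frac{\omega_0}{\rho(\sigma^y)}\big(\chi\chi^T+\operatorname{Diag}(\mathbf 1-\chi)\big),$$

and (4.11) holds with $c_a=(-b-\sum_ja_j,\ 2a)$.

**Step 3: counting.** We have $5\varepsilon\omega_0/\omega_{-1}\le\omega_0/(200R)$. By (4.10), the affine functions

$$\ell_a(M)=c_a^T\Phi(M)c_a+\frac{\omega_0}{200R}\|c_a\|^2$$

are therefore nonnegative on $P$. Choose $N_y\in P$ with $\|N_y-M_{\sigma^y}\|\le\varepsilon$, and put $F(a,y)=\rho(\sigma^y)\ell_a(N_y)/\omega_0$. Since $\rho(\sigma^y)\le R$, (4.10) and (4.11) give

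$$0\le F(a,y)-(\langle a,y\rangle-b)^2\le4p+\|c_a\|^2/100.$$

In both cases $\|c_a\|^2\le(b+p)^2+4p$, and the mean of $\|c_a\|^2$ over uniform $a$ is at most $b^2+5p$. Under $\mathbb E_{\pm\eta}$, the variable $\langle a,y\rangle$ has mean $\pm b$ and variance at most $p$. Consequently,

$$F\le2p^2,\qquad \mathbb E_0F\ge1000p,\qquad \mathbb E_\eta F\le16p,\qquad \mathbb E_{-\eta}F\le4016p.\tag{4.12}$$

By Proposition 2.2(ii), $\tilde F=F/(2p^2)$ is a sum of $r\le\operatorname{xc}(P)+1$ nonnegative products $f_l(a)g_l(y)$. Each product is at most $1$, so we may rescale its factors to take values in $[0,1]$. The Cauchy–Schwarz inequality, Lemma 4.4 and convexity give

$$\sqrt{\mathbb E_\eta\tilde F\;\mathbb E_{-\eta}\tilde F}\ \ge\ \sum_{l=1}^r\big(\mathbb E_0[f_lg_l]\big)^{1+5\eta^2}\ \ge\ r^{-5\eta^2}(\mathbb E_0\tilde F)^{1+5\eta^2}.$$

By (4.12), the left-hand side is at most $e^{-1}\mathbb E_0\tilde F$. Hence

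$$\operatorname{xc}(P)+1\ge e^{1/(5\eta^2)}\,\mathbb E_0\tilde F\ge\frac{500}p\,e^{p/5000}.$$

As $p\ge\kappa(\varepsilon)/2000-3$, this proves (ii) for a sufficiently large absolute constant $C$. □

**Remark 4.5.** The following special cases show how the weights and the point affect the size.

(i) By (4.1), $(2m)^C2^{C/\varepsilon}$ inequalities always suffice, however ill-conditioned $W$ is.

(ii) For $w=\mathbf 1$,

$$\kappa(\varepsilon)=\min\Big\{m,\ \frac{m}{\varepsilon(1+|\alpha|+m)}\Big\}.$$

At the origin this is at least $\frac12\min\{n,1/\varepsilon\}$, so the exponent $1/\varepsilon$ in (i) has the correct order.

(iii) For $w_i=2^i$, we have $\kappa(\varepsilon)\le\sum_{j\ge0}\min\{1,4^{-j}/\varepsilon\}\le\log_4(1/\varepsilon)+3$. The size is then polynomial in both $m$ and $1/\varepsilon$.

(iv) For any fixed $w$ and $z$, we have $\kappa(\varepsilon)=m$ for all small $\varepsilon$. For exact descriptions, the list of matrices in Proposition 2.1 is therefore optimal up to a polynomial.

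## 5 Conclusions

We have replaced the reduction formula of [23] by explicit linear systems. The action of the Clarke Jacobian on a direction has an exact description of quadratic size outside the polar cone, and in general none of polynomial size on the boundary of that cone. For the whole Jacobian, $\kappa(\varepsilon)$ determines the logarithm of the least size of an $\varepsilon$-accurate description in the spectral norm, up to constant factors and an additive term $O(\log 2m)$. We have not optimized the constants, and the lower bounds do not address semidefinite descriptions.
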